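\documentclass{article}
\usepackage{amsmath,amssymb}

\renewcommand{\Re}{{\rm Re}\,}
\renewcommand{\Im}{{\rm Im}\,}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bw}{{\bf e}}
\newcommand{\bff}{{\bf f}}
\newcommand{\J}{{\sf J}}
\newcommand{\W}{{\sf W}}
\newcommand{\M}{{\sf M}}
\newcommand{\G}{{\sf G}}
\newcommand{\X}{{\sf X}}
\newcommand{\K}{{\cal K}}
\newtheorem{result}{Result}

\begin{document}

\title{\bf Unconditionally stable imprinting in oscillatory neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which spike-timing windows keep the oscillatory memory of Scarpetta,
Li and Hertz stable whatever it learns, and how much amplification such
windows allow. Weights may have either sign, and the patterns are arbitrary
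in number, amplitude, frequency and correlation. The linearized model has a
sharp threshold at the undamped natural frequency $\Omega$ of an
excitatory-inhibitory pair. Below $\Omega$ the gain is bounded, and we find
its maximum. From $\Omega$ upward it can be made arbitrarily large, using a
purely depressing window between excitatory units. In the large-$N$ limit,
with $P\propto N$ random phase patterns stored at one frequency above
$\Omega$, finely tuned windows of this kind reach a selectivity
$\sqrt{N/P}+O(1)$, and no windows with bounded response exceed
$\sqrt{N/P}+1$. We then demand global stability, under constant inputs, for
every sigmoidal activation function. With linear interneurons, we find the
exact supremum of the small-signal gain at frequencies no smaller than
$\Omega$ and $\sqrt2$ times the membrane decay rate. It grows quadratically
with frequency. If the interneurons may also have arbitrary sigmoids, we find
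the exact maximum at every frequency, and it is less than the membrane time
constant.
\end{abstract}

\section{Introduction}

A recurrent network can recognize a familiar input by amplifying it. Strong
amplification usually requires operation near an instability, and for a
network that learns this is a hazard. Its synapses are set by whatever it
encounters. A stimulus that is stronger than expected, is repeated, or
resembles an earlier one may carry it past the instability.

The hazard is easy to see in the model of hippocampus and olfactory cortex
due to Scarpetta, Li and Hertz \cite{SLH}, which builds on \cite{LH}. There,
oscillatory patterns are imprinted in a network of excitatory-inhibitory
(E-I) pairs through two spike-timing windows, one for synapses onto
excitatory units and one for synapses onto inhibitory units. The windows are
tuned so that each stored pattern becomes an almost undamped mode. In nearly
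all the cases those authors examined, this required potentiation to outweigh
depression between excitatory units. They checked stability for a small number
of orthogonal patterns of fixed amplitude. We will see that each of their
exactly resonant examples becomes unstable for some other set of patterns.

Several links between plasticity and stability are known. An excess of
depression stabilizes the input weights of a single neuron \cite{SMA}, and
for a feedforward circuit there is an exact Fourier criterion for the
stability of the weight dynamics \cite{WRL}. In recurrent networks, ongoing
anti-Hebbian plasticity can make the dynamics contracting \cite{KLSM} or hold
it near criticality \cite{MPC}. Antisymmetric windows store memories in the
imaginary parts of the eigenvalues, which stability leaves free \cite{SBB}.
The advantage of E-I dynamics for selective amplification was pointed out in
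\cite{LD}, and mean-field theory gives the capacity of nonreciprocal networks
for random oscillatory memories \cite{AD}. However, we know of no
determination of the largest gain compatible with stability for \emph{all}
training sets. In the present model, the stabilizing structures of
\cite{KLSM,SBB} (negative semidefinite or antisymmetric couplings between
excitatory units) give by themselves a gain below the membrane time constant.

We therefore ask: (1) Which windows can never destabilize the network?
(2) Can they produce a sharp resonance, and at which frequencies? (3) Does
the guarantee cost any selectivity when many patterns are stored? (4) How
much gain remains if the guarantee must hold for nonlinear neurons?

Section 2 defines the model. Section 3 answers the first three questions for
the linearized dynamics, and Section 4 treats the fourth. The last section
summarizes the results and discusses their limits. We draw on multiplier
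methods from control theory and on the resolvent method for random matrices,
credited where they appear, but we give all the proofs.

\section{The model}

The network consists of $N$ E-I pairs with membrane potentials $\bu$ and
$\bv$:
\begin{equation}
\begin{aligned}
\dot\bu&=-\alpha\bu-\beta g_v(\bv)+\J g_u(\bu)+{\bf I},\\
\dot\bv&=-\alpha\bv+(\gamma+\W)g_u(\bu).
\end{aligned}
\label{model}
\end{equation}
Here $\alpha,\beta,\gamma>0$, and the activation functions act componentwise.
We write
\begin{equation}
\Omega^2=\alpha^2+\beta\gamma,\qquad
D(\omega)=(\alpha-\ii\omega)^2+\beta\gamma
=\Omega^2-\omega^2-2\ii\alpha\omega .
\end{equation}
An isolated linear pair has susceptibility
$\chi_0(\omega)=(\alpha-\ii\omega)/D(\omega)$.

The windows are real integrable functions $A_J(\tau)$ and $A_W(\tau)$ of the
postsynaptic minus the presynaptic spike time. They enter through
\begin{equation}
\tilde A_{J,W}(\nu)=|\chi_0(\nu)|^2\int A_{J,W}(\tau)\e^{-\ii\nu\tau}\dd\tau,
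\qquad
b(\nu)=\frac{\beta\gamma\tilde A_W(\nu)}{\alpha-\ii\nu}.
\end{equation}
A \emph{training set} is a size $N$ together with any finite list of patterns
$\boldsymbol\xi^\mu\in\mathbb C^N$ and frequencies $\omega_\mu>0$. With
$\bx_\mu=\boldsymbol\xi^\mu/\sqrt N$, the learned weights derived in
\cite{SLH} are
\begin{equation}
\J=\sum_\mu2\Re[\tilde A_J(\omega_\mu)\bx_\mu\bx_\mu^\dagger],\qquad
\beta\W=\sum_\mu2\Re[b(\omega_\mu)\bx_\mu\bx_\mu^\dagger],
\label{rule}
\end{equation}
with real parts taken entry by entry. We take Eqn.~(\ref{rule}) as the
definition of learning. We keep its diagonal terms and impose no sign
constraint on the weights. The norm of $\bx_\mu$ is unrestricted, so it also
accounts for repeated presentations.

\subsection{Linearization}

About a fixed point where all slopes equal 1, the linearized equations are
(\ref{model}) with $g_u$ and $g_v$ replaced by the identity. Their modes
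$\e^{-\ii\omega t}$ are given by the $2N$ roots of
$\det[D(\omega)-\M(\omega)]$, where
\begin{align}
\M(\omega)&=(\alpha-\ii\omega)\J-\beta\W
=\sum_\mu\left[\Pi(\omega;\omega_\mu)\bx_\mu\bx_\mu^\dagger
+\Pi(\omega;-\omega_\mu)\bar\bx_\mu\bar\bx_\mu^\dagger\right],\label{M}\\
\Pi(\omega;\nu)&=(\alpha-\ii\omega)\tilde A_J(\nu)-b(\nu).
\end{align}
A bar denotes complex conjugation. For real $\omega$ we have
$\Pi(\omega;-\nu)=\overline{\Pi(-\omega;\nu)}$.

We call a pair of windows \emph{safe} if, for every training set, all roots
have $\Im\omega<0$. We call it \emph{weakly safe} if they always have
$\Im\omega\le0$. An input $\delta{\bf I}\,\e^{-\ii\nu t}$ evokes the response
$(\alpha-\ii\nu)\G(\nu)\delta{\bf I}\,\e^{-\ii\nu t}$, where
$\G=(D-\M)^{-1}$. The \emph{gain} at frequency $\nu$ is
\begin{equation}
\Gamma(\nu)=\sqrt{\alpha^2+\nu^2}\;\|\G(\nu)\| .
\end{equation}
Our upper bounds on $\Gamma$ hold for all training sets and inputs. The
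matching lower bounds will always be realized by the recall of a stored
pattern at the frequency at which it was imprinted.

\subsection{Nonlinearity}

By a \emph{sigmoid} we mean any bounded, nondecreasing, continuously
differentiable function. This covers both classes of nonlinearity in
\cite{SLH}. We call the network \emph{globally stable} if, for every constant
input, it has a unique fixed point that attracts all trajectories and whose
linearization has only decaying modes. The gain of a nonlinear network always
means the small-signal gain $\Gamma$ at unit slopes.

\section{Safe learning and resonant recall}

\subsection{Stability criterion}
\label{criterion}

Call a function \emph{learnable} if it is a finite sum
\[
F(\omega)=\sum_kt_k\Pi(\omega;\nu_k),\qquad t_k\ge0,
\]
with nonzero frequencies $\nu_k$ of either sign. Such a function is affine in
$\omega$. Let $\K(\omega)\subset\mathbb C$ be the convex cone of the values
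of learnable functions at $\omega$. By Eqn.~(\ref{M}),
\begin{equation}
\bu^\dagger\M(\omega)\bu\in\K(\omega)
\quad\hbox{for every training set and every }\bu .
\label{range}
\end{equation}

Conversely, every learnable function occurs as an eigenvalue. For $N\ge2$,
let $\bw$ be the traveling wave with components $\e^{\ii\pi j/N}/\sqrt N$.
It is orthogonal to $\bar\bw$. Store $\sqrt{t_k}\,\bw$ at frequency $\nu_k$
when $\nu_k>0$, and $\sqrt{t_k}\,\bar\bw$ at frequency $-\nu_k$ when
$\nu_k<0$. Then $\M(\omega)\bw=F(\omega)\bw$.

Thus, if $D(\omega)\in\K(\omega)$ for some real $\omega$, some training set
produces an undamped mode. If this never happens, Eqn.~(\ref{range}) shows
that no training set produces a real root. Scale a given training set up from
zero amplitude. The roots start in the lower half plane and move
continuously, so they stay there.

Two sign conditions follow from storing a single real pattern with
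$|\bx|^2=t/2$ at frequency $\nu$. The activity along it obeys
\[
\ddot u+[2\alpha-t\,\Re\tilde A_J(\nu)]\dot u
+[\Omega^2-t\,\Re\Pi(0;\nu)]u=0,
\]
which has an exponentially growing solution if either bracket is negative.
We have shown the following.

\begin{result}
A pair of windows is safe if and only if $D(\omega)\notin\K(\omega)$ for all
real $\omega$. In that case
$\|\G(\omega)\|^{-1}\ge{\rm dist}(D(\omega),\K(\omega))$ for every training
set. Every weakly safe pair satisfies
\begin{equation}
\Re\tilde A_J(\nu)\le0,\qquad\Re\Pi(0;\nu)\le0\qquad\hbox{for all }\nu\ne0 .
\label{signs}
\end{equation}
\end{result}

Convexity and phase criteria of this type are familiar in network control
\cite{LV,PM,Ringh}. The question here is how close $\K$ can come to $D$ at
one frequency while avoiding it at all the others.

The following construction supplies windows for our examples. Given an affine
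function $F_0(\omega)$ and a frequency $\nu_0>0$, choose a smooth $r\ge0$
with compact support in $(0,\infty)$ and $r(\nu_0)=1$. Set
$\Pi(\omega;\nu)=r(\nu)F_0(\omega)$ for $\nu>0$. This determines
$\tilde A_J$ and $\tilde A_W$, which we extend to $\nu<0$ by conjugation.
Since $\chi_0$ is smooth and nonzero on the real axis, we obtain real,
rapidly decaying windows. We say that they are \emph{built from} $F_0$. Their
cone is generated by $F_0(\omega)$ and $\overline{F_0(-\omega)}$. The wave
$\bw$, stored and recalled at $\nu_0$, is amplified by
$|\alpha-\ii\nu_0|/|D(\nu_0)-F_0(\nu_0)|$.

\subsection{Low frequencies}

For a safe pair and $\omega>0$, we claim that
\begin{equation}
\K(\omega)\hbox{ does not meet the open sector }
\min\{\arg D(\omega),-\pi/2\}<\arg z<0 .
\label{sector}
\end{equation}
Here $\arg D$ equals $0$ at $\omega=0$, lies in $(-\pi,0)$ for $\omega>0$,
and tends to $-\pi$ at infinity.

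Let $F$ be learnable. By Eqn.~(\ref{signs}), $\Re F(0)\le0$ and $\Im F$ is
nondecreasing. The set of $\omega\ge0$ with $\Im F<0$, if it is not empty, is
therefore an interval $[0,\omega_*)$, and $\arg F(0)\le-\pi/2$. On this
interval $\arg F$ never equals $\arg D$, since a positive multiple of $F$
would then equal $D$. Hence $\arg F<\arg D$ throughout it.

Suppose that $\arg F>-\pi/2$ somewhere in the interval. The derivative of
$\arg F$ is $\Im(F'\bar F)/|F|^2$, whose numerator is constant. That constant
must be positive, so $\arg F$ increases and $F$ has no real zero. If
$\omega_*=\infty$, this contradicts $\arg F<\arg D\to-\pi$. If $\omega_*$ is
finite, then $F(\omega_*)$ is real and nonzero, so $\arg F\to0$ there. This
contradicts $\arg D(\omega_*)<0$, and (\ref{sector}) follows.

For $0<\nu<\Omega$, the sector is the fourth quadrant, and $D(\nu)$ lies
inside it. The distance from $D(\nu)$ to $\K(\nu)$ is thus at least
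$\min\{2\alpha\nu,\Omega^2-\nu^2\}$. Both values can be realized.

First build windows from $F_0(\omega)=(\Omega^2-\nu^2)\omega/\nu$. The cone
is real and $\K(0)=\{0\}$, so the pair is safe, and
$|D(\nu)-F_0(\nu)|=2\alpha\nu$.

Next take $F_0(\omega)=2\ii\alpha\nu(\omega-y)/(y-\nu)$ with $\nu<y<\Omega$.
The cone is generated by $\ii(\omega-y)$ and $\ii(\omega+y)$. Now $D$ is
imaginary only at $\omega=\pm\Omega$, where its sign is opposite to that of
both generators. This pair is also safe, and
$D(\nu)-F_0(\nu)=\Omega^2-\nu^2$.

\begin{result}
For $0<\nu<\Omega$, the maximum gain over all safe pairs and all training
sets is
\begin{equation}
\frac{\sqrt{\alpha^2+\nu^2}}{\min\{2\alpha\nu,\ \Omega^2-\nu^2\}} .
\label{low}
\end{equation}
\end{result}

\subsection{High frequencies}

Above $\Omega$, the sector (\ref{sector}) allows the cone to touch $D$. The
windows below exploit this. As the imprinting strength grows, the root that
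belongs to a pattern approaches the real axis tangentially and then recedes.

Fix $0\le\epsilon<\Omega^2$, and put $\sigma=\sqrt{\Omega^2-\epsilon}$ and
$E=D-\epsilon$. For $\nu>0$, consider windows of the form
\begin{equation}
\tilde A_J(\nu)=2r(\alpha-\ii\nu)-\ii\ell E(\nu),\qquad
b(\nu)=(\alpha-\ii\nu)\tilde A_J(\nu)-rE(\nu),
\label{family}
\end{equation}
where the real functions $r(\nu)$ and $\ell(\nu)$ satisfy
\begin{equation}
\ell\nu-r\ge|\ell|\sigma .
\label{condition}
\end{equation}
Equivalently,
\begin{equation}
\begin{aligned}
\Pi(\omega;\nu)&=r[E(\nu)+(\omega-\nu)E'(\nu)]-\ell(\omega-\nu)E(\nu)\\
&=r[E(\omega)+(\omega-\nu)^2]-\ell(\omega-\nu)E(\nu).
\end{aligned}
\label{tangent}
\end{equation}
Where $r(\nu)>0$, the pattern $\bx=\bw/\sqrt{r(\nu)}$, stored alone, is
recalled with susceptibility
\begin{equation}
\chi=(\alpha-\ii\nu)/\epsilon .
\label{resonance}
\end{equation}
In the notation of \cite{SLH}, its detunings are $\epsilon$ and $\Delta=0$.

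To prove stability, we use a single multiplier for all imprinting
frequencies:
\begin{equation}
Z(\omega)=1\quad(|\omega|\le\sigma),\qquad
Z(\omega)=\frac{-\ii\overline{E(\omega)}}{2\alpha\omega}
=1+\ii\,\frac{\omega^2-\sigma^2}{2\alpha\omega}\quad(|\omega|\ge\sigma).
\end{equation}
For $|\omega|\ge\sigma$ we have $\Re Z=1$, $\Re[Z(\omega)E(\omega)]=0$, and
$\Re[Z(\omega)E(\nu)]=(\omega-\nu)(\nu+\sigma^2/\omega)$.
Eqn.~(\ref{tangent}) then gives the identity
\begin{equation}
\Re[Z(\omega)\Pi(\omega;\nu)]
=-(\omega-\nu)^2\left(\ell\nu-r+\frac{\ell\sigma^2}{\omega}\right),
\qquad|\omega|\ge\sigma .
\label{square}
\end{equation}
Under condition (\ref{condition}) this is nonpositive. For
$|\omega|\le\sigma$ the left side is affine in $\omega$ and nonpositive at
both ends, so it is nonpositive there too. Since
$Z(-\omega)=\overline{Z(\omega)}$, the same inequality holds for
$\Pi(\omega;-\nu)$. On the other hand, $\Re(ZD)\ge\epsilon$ everywhere. Hence,
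for every training set,
\begin{equation}
\Re\{Z(\omega)\,\bu^\dagger[D(\omega)-\M(\omega)]\bu\}\ge\epsilon|\bu|^2
\qquad\hbox{for all real }\omega .
\label{accretive}
\end{equation}
For $\epsilon>0$ the pair is safe, by Result 1. For $\epsilon=0$, the same
argument applies with $D$ replaced by $D+\delta$, for any $\delta>0$. Letting
$\delta\to0$ shows that the pair is weakly safe.

This form is forced. Call a pair \emph{exactly resonant} at $\nu$ if
$\Pi(\nu;\nu)=r(\nu)D(\nu)$ with $r(\nu)>0$. This says that the resonance
conditions $\epsilon=\Delta=0$ of \cite{SLH} hold at some pattern amplitude.
Suppose that a weakly safe pair is exactly resonant throughout a band
$(\Omega,\nu_{\max})$. For $y$ in the band, put $F_y=\Pi(\cdot\,;y)/r(y)$.
Then $D-F_y$ vanishes at $y$, and its derivative $\zeta$ there satisfies
\[
\Im\zeta=-2\alpha+\Re\tilde A_J(y)/r(y)<0 .
\]
The root is therefore simple, and adding $tF$ to $F_y$ moves it by
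$tF(y)/\zeta+O(t^2)$. As long as $F_y+tF$ is learnable, the root cannot enter
the upper half plane.

Take $F=F_y$, for which both signs of $t$ are allowed. We find that
$\zeta/D(y)$ is real. It is positive because $\Im\zeta$ and $\Im D(y)$ are
both negative. This is the form (\ref{tangent}), with $\epsilon=0$ and
$\ell(y)=r(y)\zeta/D(y)>0$.

Next take $F=\Pi(\cdot\,;-\nu)$, with $\nu$ in the band, and $t>0$. We find
$\Im[F(y)\overline{D(y)}]\le0$, that is, $\Re[Z(-y)\Pi(-y;\nu)]\le0$. By the
identity (\ref{square}), $\ell(\nu)\nu-r(\nu)\ge\ell(\nu)\Omega^2/y$. Letting
$y$ decrease to $\Omega$ gives (\ref{condition}).

\begin{result}
Windows that satisfy (\ref{family}) and (\ref{condition}) for all $\nu>0$
are safe if $\epsilon>0$ and weakly safe if $\epsilon=0$. Conversely, a
weakly safe pair that is exactly resonant throughout a band
$(\Omega,\nu_{\max})$ satisfies (\ref{family}) and (\ref{condition}) on that
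band, with $\epsilon=0$.
\end{result}

\subsection{Examples of plasticity}

\subsubsection*{Pure depression in $\J$}

Let $\phi(\tau)$ be a real, even Schwartz function with positive Fourier
transform $\hat\phi$, and put $w=|\chi_0|^2\hat\phi$. Choose
\begin{equation}
r=(\nu^2-\sigma^2)w,\qquad\ell=2\nu w .
\label{choice}
\end{equation}
Then $\ell\nu-r-\ell\sigma=(\nu-\sigma)^2w\ge0$, and Eqn.~(\ref{family})
becomes
\[
\tilde A_J=-2\alpha(\nu^2+\sigma^2)w,\qquad
b=[(\nu^2-\sigma^2)^2-2\alpha^2(\nu^2+\sigma^2)+4\ii\alpha\nu^3]\,w .
\]
In the time domain, with $\partial=\dd/\dd\tau$,
\begin{equation}
\begin{aligned}
A_J&=-2\alpha(\sigma^2-\partial^2)\phi,\\
\beta\gamma A_W&=(\alpha-\partial)
\left[(\sigma^2+\partial^2)^2-2\alpha^2(\sigma^2-\partial^2)
-4\alpha\partial^3\right]\phi .
\end{aligned}
\label{windows}
\end{equation}
If $\phi$ is the convolution of a Gaussian with $\e^{-\sigma|\tau|}$, then
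$A_J$ is a negative Gaussian, so every pair of spikes depresses the synapse.
For $\epsilon>0$ we have $r(\nu)>0$ at all $\nu\ge\Omega$, and
Eqn.~(\ref{resonance}) applies.

\begin{result}
For each $0<\epsilon<\Omega^2$, the windows (\ref{windows}) are safe. At
every $\nu\ge\Omega$, a wave stored with suitable amplitude is recalled with
gain $\sqrt{\alpha^2+\nu^2}/\epsilon$. Together with Result 2, this shows
that safe pairs give arbitrarily large gain at $\nu>0$ if and only if
$\nu\ge\Omega$.
\end{result}

\subsubsection*{Plasticity in $\J$ only or in $\W$ only}

For any safe pair, Eqn.~(\ref{signs}) gives $\Re\bu^\dagger\J\bu\le0$.
Suppose in addition that $\W$ is symmetric and positive semidefinite. Then,
for $|\bu|=1$,
\[
\Re\frac{\bu^\dagger[D(\nu)-\M(\nu)]\bu}{\alpha-\ii\nu}
\ge\alpha+\frac{\alpha\beta\gamma}{\alpha^2+\nu^2},
\]
and so
\begin{equation}
\Gamma(\nu)\le\Gamma_{EI}(\nu)\equiv
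\frac{\alpha^2+\nu^2}{\alpha(\Omega^2+\nu^2)}<\frac1\alpha .
\label{passive}
\end{equation}
This covers $A_W=0$. It also covers $A_J=0$. In that case $\Pi=-b$ does not
depend on $\omega$, and (\ref{sector}) with $\omega\to\infty$ forces $b$ to
be real. Eqn.~(\ref{signs}) then gives $b\ge0$. A safe gain above
$\Gamma_{EI}$ therefore requires plasticity in both kinds of synapse.

\subsubsection*{Real patterns}

If all the patterns are real, $\J$ and $\W$ are symmetric. For a safe pair we
then have $\Im\bu^\dagger(D-\M)\bu\le-2\alpha\nu|\bu|^2$, so
$\|\G(\nu)\|\le1/(2\alpha\nu)$. Unbounded safe gain thus also requires phase
coding.

\subsubsection*{The windows of Scarpetta, Li and Hertz}

At exact resonance, the $\J$-only and same-sign examples of \cite{SLH} have
$\Re\tilde A_J>0$, as does their choice $\tilde A_J=\alpha-\ii\nu$. Their
matched opposite-sign example has
$\Pi(\omega;\nu)=D(\nu)[1-\ii(\omega-\nu)/2\alpha]$, so that
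$\Re\Pi(0;\nu)=\Omega^2$. All of these violate Eqn.~(\ref{signs}).

\subsection{Pattern selectivity at extensive load}

Safety guarantees stability at any load, but it does not by itself guarantee
recall. We now store $P$ patterns at one frequency $\nu$, with all entries
$\xi_j^\mu$ independent and uniform on the unit circle. We let $N\to\infty$
with $P/N\to\rho>0$, keeping the windows fixed. With $\G=\G(\nu)$ and $\bx_0$
an independent unlearned pattern, the \emph{selectivity} is
\[
S=|\bx_1^\dagger\G\bx_1|\,/\,|\bx_0^\dagger\G\bx_0| .
\]
This extends the ratio $|\chi/\chi_0|$ used in \cite{SLH}. Below, $o(1)$
denotes a quantity that tends to zero in probability.

\begin{result}
(a) Take any windows, safe or not. Suppose that $\|\G\|$ is bounded by a
constant with probability tending to one, both for $P$ and for $P-1$
patterns. Then $S\le\rho^{-1/2}+1+o(1)$.

(b) Let $\nu>\Omega$, and take the safe windows (\ref{windows}), scaled so
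that $r(\nu)=1$. If $0<\epsilon\le2\alpha\nu\min\{\rho,1\}$, then
$|S-\rho^{-1/2}|\le C_0+o(1)$, where $C_0$ depends only on $\alpha$,
$\Omega$ and $\nu$.
\end{result}

We use the standard device of removing one pattern \cite{SB}. Write
$\Pi_\pm=\Pi(\nu;\pm\nu)$, $\Lambda={\rm diag}(\Pi_+,\Pi_-)$, and let
$\X_\mu$ be the $N\times2$ matrix $(\bx_\mu,\bar\bx_\mu)$. Then
$\M=\sum_\mu\X_\mu\Lambda\X_\mu^\dagger$. Put
\[
m=\frac{\tr\G}{N},\qquad q=\frac{\tr\G^\dagger\G}{N},\qquad
{\sf S}_\mu=1+\Lambda\X_\mu^\dagger\G\X_\mu .
\]
Let $\G_1$ be the matrix $\G$ with the first pattern omitted. The resolvent
identity gives $\G\X_1=\G_1\X_1{\sf S}_1$.

If $\sf B$ is independent of $\bx_1$ and has bounded norm, the entries of
$\X_1^\dagger{\sf B}\X_1-N^{-1}(\tr{\sf B})1$ have mean square $O(1/N)$. We
apply this to $\G_1$ and $\G_1^\dagger\G_1$. Since $\G-\G_1$ has rank at most
two and bounded norm, their normalized traces are $m+o(1)$ and $q+o(1)$.
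Therefore
\[
\X_1^\dagger\G\X_1=m{\sf S}_1+o(1),\qquad
\X_1^\dagger\G^\dagger\G\X_1=q\,{\sf S}_1^\dagger{\sf S}_1+o(1).
\]
On the event that $\|\G\|$ obeys its bound, the errors in these two relations
are bounded and have the same distribution for every pattern. Their norms,
averaged over $\mu$, are thus also $o(1)$.

The first relation gives $(1-m\Lambda){\sf S}_1=1+o(1)$. Since ${\sf S}_1$ is
bounded, so are the numbers $s_\pm=1/(1-m\Pi_\pm)$, with probability tending
to one, and ${\sf S}_1={\rm diag}(s_+,s_-)+o(1)$. Taking normalized traces of
$D\G=1+\G\M$ and of $D\G^\dagger\G=\G^\dagger+\G^\dagger\G\M$, we obtain
\begin{align}
Dm&=1+\rho\sum_\pm(s_\pm-1)+o(1),\label{tr1}\\
Dq&=\bar m+\rho q\sum_\pm\Pi_\pm|s_\pm|^2+o(1).\label{tr2}
\end{align}
Because $s_\pm-1=m\Pi_\pm s_\pm$, Eqn.~(\ref{tr1}) keeps $|m|$ away from
zero, and hence also $q\ge|m|^2$. As $\bx_0^\dagger\G\bx_0=m+o(1)$, we have
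$S=|s_+|+o(1)$. Subtracting $q$ times (\ref{tr1}) from $m$ times (\ref{tr2})
gives
\begin{equation}
\rho\sum_\pm|s_\pm-1|^2=1-|m|^2/q+o(1)\le1+o(1),
\end{equation}
which proves (a). A condition of the same type describes the edge of the
spectrum of non-Hermitian Wishart-type matrices \cite{GS}.

For (b), let $Z=Z(\nu)$. Eqn.~(\ref{accretive}) gives
$\|\G\|\le|Z|/\epsilon$ for every training set, so the relations above hold.
Applied to the columns of $\G$, it also gives $\Re(Z\bar m)\ge0$, and hence
$\Re(Z/m)\ge0$. From (\ref{square}) at $\omega=-\nu$ and (\ref{choice}), we
have $\Re(Z\Pi_-)=-4\nu^2$. Thus
\[
|s_--1|=\left|\frac{Z\Pi_-}{Z/m-Z\Pi_-}\right|
\le\frac{|Z\Pi_-|}{4\nu^2}\le C_1 .
\]
Here $C_1$ can be chosen independent of $\epsilon$, because
$\nu^2-\sigma^2\ge\nu^2-\Omega^2>0$.

Put $\eta=\epsilon/E(\nu)$, so that $|\eta|\le\min\{\rho,1\}$ and
$D=(1+\eta)\Pi_+$. Then $Dm=(1+\eta)(1-1/s_+)$, and Eqn.~(\ref{tr1}) becomes
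\[
s_+^2+\left(s_--2-\frac\eta\rho\right)s_++\frac{1+\eta}{\rho}=o(1).
\]
Any root of $s^2+Bs+C=0$ satisfies $\big||s|^2-|C|\big|\le|B||s|$, and hence
$\big||s|-|C|^{1/2}\big|\le|B|$. Here $|B|\le C_1+2$, and $|C|^{1/2}$ differs
from $\rho^{-1/2}$ by at most $|\eta|\rho^{-1/2}+o(1)\le1+o(1)$. This proves
(b) with $C_0=C_1+3$.

So a single safe pair with small $\epsilon$ comes within an additive constant
of the best possible selectivity at every load $\rho\ge\epsilon/2\alpha\nu$.
It does not have to be retuned as patterns accumulate.

\section{Nonlinear analysis}

As in \cite{SLH}, we begin with nonlinearity in the excitatory units only,
taking $g_v(v)=v$. Saturation of $g_u$ weakens the local inhibitory loop as
well as the learned connections, and this makes the best gain finite.

\begin{result}
Let $g_v(v)=v$ and $\nu\ge\Omega$, and define
\begin{equation}
\Gamma_E(\nu)=\frac{(\alpha^2+\nu^2)^{3/2}}{2\alpha\beta\gamma\nu}.
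\end{equation}
(a) Fix one sigmoid $g_u$ whose slope takes the value 1. If the windows make
every fixed point linearly asymptotically stable, for all training sets and
all constant inputs, then $\Gamma(\nu)\le\Gamma_E(\nu)$.

(b) If also $\nu\ge\sqrt2\,\alpha$, there are windows with gain at $\nu$
arbitrarily close to $\Gamma_E(\nu)$ that make the network globally stable
for every training set and every sigmoid $g_u$.
\end{result}

The extra condition in (b) is automatic when $\beta\gamma\ge\alpha^2$.

\subsection{The upper bound}

Since $g_u$ is bounded, its slope takes every value $\kappa\in(0,1]$. A
suitable constant input produces a fixed point at which all excitatory units
have slope $\kappa$. The linearization there is the model of Section 3 with
the same cone $\K$ and with $D$ replaced by
$(\alpha-\ii\omega)^2+\kappa\beta\gamma$. Apply (\ref{sector}) and let
$\kappa\to0$. Then $\K(\nu)$ misses the open sector spanned by
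$(\alpha-\ii\nu)^2$ and $1$.

The point $D(\nu)=(\alpha-\ii\nu)^2+\beta\gamma$ lies in this sector. Its
distances from the two boundary lines are $2\alpha\nu$ and
$2\alpha\nu\beta\gamma/(\alpha^2+\nu^2)$. The second is the smaller, and
Result 1 gives (a).

\subsection{A multiplier that reaches the bound}

For (b), we choose the unit of time so that $\nu=1$ and $\alpha^2\le1/2$. We
use the multiplier method of Popov and of Zames and Falb \cite{ZF}, with
\begin{equation}
\Psi(\omega)=c-\ii\omega+\sum_{n\ne0}h_n(1-\e^{2\pi\ii n\omega}),
\qquad c>0,\quad h_n\ge0,\quad\sum h_n<\infty .
\label{Psi}
\end{equation}
Multipliers with delays on a lattice are also used for periodically forced
systems \cite{HDC}. Here the delays are whole periods of the recalled
oscillation, so the sum vanishes at the recall frequency and costs no gain.

Let $\theta_1=2\arctan(1/\alpha)-\pi/2$, which lies in $(0,\pi/2)$, and let
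$p$ be any complex number with $\Re(\e^{\ii\theta_1}p)<0$. We will find
$\Psi$ and an affine $F_0$ with $F_0(1)=p$ such that
$Y(\omega)=\Psi(\omega)(\alpha+\ii\omega)^2$ satisfies
\begin{equation}
\Re Y(\omega)\ge c_1(1+\omega^2),\qquad\Re[Y(\omega)F_0(\omega)]\le0
\label{goal}
\end{equation}
for all real $\omega$ and some $c_1>0$. The distance from $D(1)$ to the half
plane of allowed $p$ is
\[
\Re[\e^{\ii\theta_1}D(1)]=\beta\gamma\cos\theta_1
=\frac{2\alpha\beta\gamma}{1+\alpha^2}.
\]
Windows built from $F_0$ will therefore have gain as close to $\Gamma_E$ as
we wish.

Put $\lambda=\alpha+1/\alpha>2$ and choose
\begin{equation}
h_n=\frac{1}{\lambda\pi^2n^2}\left(1-\frac{3}{\pi n}\right),
\qquad n=\pm1,\pm2,\ldots
\end{equation}
These numbers are positive because $\pi>3$. Let $\Psi_0$ and $Y_0$ be the
functions obtained with $c=0$. The Fourier series of the second and third
Bernoulli polynomials give $\Psi_0=R-\ii Q$, where, with $x$ the fractional
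part of $\omega$,
\[
R=\frac2\lambda\,x(1-x),\qquad Q=\omega-(1-2x)R .
\]
For $\omega>0$ we have $Q>0$, and the phase of $Y_0$ is
\[
\theta(\omega)=\vartheta(\omega)-\frac\pi2+2\arctan\frac\omega\alpha,
\qquad\vartheta=\arctan\frac RQ\in[0,\pi/2).
\]
It is an odd function of $\omega\ne0$, and $\theta(1)=\theta_1$. We claim that
\begin{equation}
|\theta|<\theta_1\quad(0<\omega<1\hbox{ and in the limit }\omega\to0^+),
\qquad\theta_1<\theta<\frac\pi2\quad(\omega>1).
\label{phase}
\end{equation}

For $\omega\ge1$, we use $R\le\min\{1/4,\alpha/2\}$ and $Q\ge3\omega/4$ to get
\begin{equation}
\Re Y_0=R(\alpha^2-\omega^2)+2\alpha\omega Q\ge\alpha\omega^2 .
\label{far}
\end{equation}
Since $\theta_1<\theta<\pi$ for $\omega>1$, this proves the second half of
(\ref{phase}).

For $0\le\omega<1$, with $\omega=0$ understood as a limit, we have
\[
2\cot\vartheta=\frac{\lambda}{1-\omega}-2(1-2\omega).
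\]
The inequality $\theta<\theta_1$ says that $\vartheta<2\arctan t$, where
$t=\alpha(1-\omega)/(\alpha^2+\omega)$. Equivalently,
$2\cot\vartheta>1/t-t$. Now $1/t=\lambda/(1-\omega)-1/\alpha$, and
$t\ge\alpha(1-\omega)/(1+\omega)\ge\alpha(1-2\omega)$. Hence
\[
2\cot\vartheta-(1/t-t)=1/\alpha+t-2(1-2\omega)\ge\lambda-2>0 .
\]
The inequality $\theta>-\theta_1$ says that $\vartheta>2\arctan t'$, where
$t'=(\alpha^2-\omega)/[\alpha(1+\omega)]$. This is immediate for
$\alpha^2\le\omega<1$. For $\omega<\alpha^2\le1/2$, we compute
\[
(1/t'-t')-2\cot\vartheta=2(1-\alpha)-4\omega
+\lambda\left[\frac{\omega}{\alpha^2-\omega}-\frac{2\omega^2}{1-\omega^2}\right].
\]
The bracket is at least $2\omega+4\omega^2-8\omega^2/3\ge2\omega$, so the
whole expression is at least $2(1-\alpha)>0$. This completes the proof of
(\ref{phase}).

Now set $F_0(\omega)=p+\ii L(\omega-1)\e^{-\ii\theta_1}$. Then
\[
\Re(\e^{\ii\theta}F_0)=\Re(\e^{\ii\theta}p)-L(\omega-1)\sin(\theta-\theta_1).
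\]
The first term is negative and bounded away from zero near $\omega=1$. By
(\ref{phase}), the factor $(\omega-1)\sin(\theta-\theta_1)$ is nonnegative.
Outside any neighborhood of $1$ it exceeds a positive multiple of
$1+|\omega|$, since $\theta\to\pm\pi/2$ as $\omega\to\pm\infty$. For large
$L$ there is therefore a $c_2>0$ with
\begin{equation}
\Re(\e^{\ii\theta}F_0)\le-c_2(1+|\omega|)\qquad(\omega\ne0).
\label{strict}
\end{equation}

It remains to restore $c>0$, which adds $c(\alpha+\ii\omega)^2$ to $Y_0$.
Adding the limits of (\ref{strict}) as $\omega\to0^\pm$ shows that
$\Re F_0(0)<0$. On a small closed interval about $0$ we thus have
$\Re(\alpha+\ii\omega)^2>0$ and $\Re[(\alpha+\ii\omega)^2F_0]<0$, so
(\ref{goal}) holds there for any $c>0$. Outside that interval, $|\Psi_0|$ is
bounded away from zero. By (\ref{phase}) and (\ref{far}), so is
$\Re Y_0/(1+\omega^2)$. Together with (\ref{strict}), this gives (\ref{goal})
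for sufficiently small $c$.

\subsection{Global convergence}

Take windows built from $F_0$, any training set, any sigmoid $g_u$ and any
constant input. Since $g_u$ is bounded, Brouwer's theorem gives a fixed point
$(\bu^0,\bv^0)$. Measure $\bu$ and $\bv$ from it, and put
$\bff=g_u(\bu^0+\bu)-g_u(\bu^0)$. Then
\begin{equation}
\dot\bu=-\alpha\bu-\beta\bv+\J\bff,\qquad
\dot\bv=-\alpha\bv+(\gamma+\W)\bff .
\label{lure}
\end{equation}
This is a stable linear system driven by the bounded signal $\bff$, so
$\bu$, $\bv$ and $\dot\bu$ are bounded. Its transfer matrix from $\bff$ to
$\bu$ is ${\sf H}=(\M-\beta\gamma)/(\alpha-\ii\omega)^2$.

Since $Y(-\omega)=\overline{Y(\omega)}$, Eqn.~(\ref{goal}) gives
$\Re(Yz)\le0$ for all $z\in\K(\omega)$. We also have
$\Psi{\sf H}=Y(\M-\beta\gamma)/(\alpha^2+\omega^2)^2$, and
$(1+\omega^2)\|{\sf H}\|^2$ is bounded. Hence there is a $c_3>0$, depending
on the training set, such that
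\begin{equation}
\Re({\bf z}^\dagger\Psi{\sf H}{\bf z})\le-c_3|{\sf H}{\bf z}|^2
\qquad\hbox{for all real $\omega$ and all }{\bf z}\in\mathbb C^N .
\label{iqc}
\end{equation}

Let $\bff_T$ and ${\bf U}$ equal $\bff$ and $\bu$ on $[0,T]$ and vanish
elsewhere. Let $\bu_T$ be the response of (\ref{lure}) to $\bff_T$, starting
from rest. By Parseval's theorem and (\ref{iqc}),
\begin{equation}
\int\bff_T\cdot\Big\{c\bu_T+\dot\bu_T
+\sum_nh_n[\bu_T(t)-\bu_T(t-2\pi n)]\Big\}\dd t
\le-c_3\int|\bu_T|^2\dd t .
\label{parseval}
\end{equation}
On $[0,T]$, and again on $(T,\infty)$, the difference $\bu_T-{\bf U}$ is a
free decay from a state bounded independently of $T$. Since $\bff$ is bounded
and $\sum h_n<\infty$, we may replace $\bu_T$ by ${\bf U}$ and $\dot\bu_T$ by
$\dot\bu$ on the left side, with an error bounded independently of $T$.

Now $\bff_T=\nabla\Phi({\bf U})$, where
\[
\Phi(\bu)=\sum_j\int_0^{u_j}[g_u(u_j^0+s)-g_u(u_j^0)]\,\dd s
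\]
is convex and nonnegative, with $\Phi(0)=0$. Thus $\bff_T\cdot{\bf U}\ge0$
and $\int_0^T\bff\cdot\dot\bu\,\dd t\ge-\Phi(\bu(0))$. For every shift
$\tau$, convexity gives
\[
\int\bff_T(t)\cdot[{\bf U}(t)-{\bf U}(t-\tau)]\,\dd t
\ge\int[\Phi({\bf U}(t))-\Phi({\bf U}(t-\tau))]\,\dd t=0 .
\]
The left side of (\ref{parseval}) is therefore bounded below, uniformly in
$T$. It follows that $\int_0^\infty|\bu|^2\dd t<\infty$. Since $\dot\bu$ is
bounded, $\bu\to0$, and then $\bv\to0$. The fixed point attracts every
trajectory, so it is unique.

Finally, let ${\sf K}\ge0$ be the diagonal matrix of slopes at the fixed
point, and consider the linearization with slopes $t{\sf K}$, $0\le t\le1$. A
mode with real frequency would satisfy $\bu={\sf H}{\bf z}$ with
${\bf z}=t{\sf K}\bu$. The left side of (\ref{iqc}) would equal
$t\,\bu^\dagger{\sf K}\bu\,\Re\Psi\ge0$, which forces $\bu=0$. At $t=0$ all
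roots equal $-\ii\alpha$, so by continuity all modes decay at $t=1$. This
proves Result 6(b).

\subsection{Nonlinear interneurons}

Suppose now that global stability is required for all sigmoids $g_u$ and
$g_v$. Take zero input and sigmoids that vanish at the origin. With unit
slopes there, we see that the windows are safe. Next take slopes $\delta^2$
for $g_u$ and $1/\delta$ for $g_v$, and store $\sqrt{t/\delta}\,\bw$ at any
frequency. The modes along $\bw$ are the roots of
\[
(\alpha-\ii\omega)^2-t\delta(\alpha-\ii\omega)\tilde A_J
+\delta\beta\gamma+tb .
\]
Letting $\delta\to0$, we find that both square roots of $-tb$ have real part
at most $\alpha$, for every $t>0$. So $b$ is real and nonnegative. Hence $\W$
is symmetric and positive semidefinite, and the bound (\ref{passive})
applies.

The bound is attained by windows built from
$F_0(\omega)=\ii y(\alpha-\ii\omega)$, with
$y=\Im[D(\nu)/(\alpha-\ii\nu)]$. For these, $\W=0$ and $\J$ is antisymmetric,
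and a classical Lyapunov argument applies (compare \cite{FT}). About a fixed
point, which again exists by Brouwer's theorem, define $\bff_u,\Phi_u$ and
$\bff_v,\Phi_v$ as above for the two populations. Then
$V=\gamma\Phi_u+\beta\Phi_v$ satisfies
\[
\dot V=-\alpha(\gamma\,\bff_u\cdot\bu+\beta\,\bff_v\cdot\bv)\le-\alpha V .
\]
Trajectories are bounded, and $\bff_u=\bff_v=0$ wherever $V=0$. So $\bff_u$
and $\bff_v$ tend to zero, and therefore so do $\bu$ and $\bv$. The same
argument applies to the linearization, where $|\bff_u|^2+|\bff_v|^2$ is at
most a constant times $V$.

\begin{result}
Among windows that make the network globally stable for every training set
and all sigmoids $g_u$ and $g_v$, the maximum gain at any $\nu>0$ is
$\Gamma_{EI}(\nu)$ of Eqn.~(\ref{passive}).
\end{result}

\section{Summary and Discussion}

\subsection{Summary}

We have determined how much an oscillatory Hebbian memory can amplify if no
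training set is allowed to destabilize it. In the linearized model, the gain
below $\Omega$ is limited by Eqn.~(\ref{low}). For
$\nu\ge\max\{\Omega,\sqrt2\,\alpha\}$, the answers are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Stability required for & Supremum of the gain\\
\hline
the linearized network & $\infty$\\
all sigmoids $g_u$, with $g_v$ linear &
$(\alpha^2+\nu^2)^{3/2}/(2\alpha\beta\gamma\nu)$\\
all sigmoids $g_u$ and $g_v$ &
$(\alpha^2+\nu^2)/[\alpha(\Omega^2+\nu^2)]$\\
\hline
\end{tabular}
\end{center}
For example, with $\beta\gamma=3\alpha^2$ and $\nu=3\Omega$, the last two
entries are about 35 and 5 times the gain of the untrained network. For the
linearized model we have also found the form of all weakly safe windows that
resonate exactly on a band starting at $\Omega$. For random phase patterns at
one frequency above $\Omega$, safety costs at most an additive constant in
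selectivity.

\subsection{Discussion}

The sign of the plasticity between excitatory units is the reverse of the one
favored in \cite{SLH}. There, potentiation typically cancels the damping of a
stored mode, and too much of it makes the damping negative. In
Eqn.~(\ref{windows}), depression adds damping. The energy that sustains a
traveling wave comes from the antisymmetric part of $\W$, and the symmetric
part of $\W$ raises its frequency. Supply and loss nearly balance at one
imprinting strength, and loss prevails on either side of it. The strength
must still be tuned to obtain a resonance, but an error now costs only gain.

A symmetric, purely depressing window has been observed between excitatory
cells in barrel cortex \cite{EFS}. Our results show that such a window is
compatible with sharp resonant recall in this model. They also show that, for
a safe pair, this requires plastic synapses onto interneurons, patterns coded
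in phase, and a driving frequency of at least $\Omega$. We do not know of an
observed window resembling the $A_W$ of Eqn.~(\ref{windows}), which is matched
to the parameters of the local circuit.

The results have several limits. The weights are signed and include diagonal
terms. In our main example $\J$ is negative semidefinite, so it must be read
as an effective coupling that includes fast inhibition, a possibility noted
in \cite{SLH}. We have not treated clipped weights, transmission delays, or
learning with the recurrent connections active. The nonlinear results concern
constant inputs and small-signal gain, and the windows of Result 6(b) are
tailored to one frequency. We have not determined the corresponding optimum
for $\nu<\max\{\Omega,\sqrt2\,\alpha\}$. Finally, the upper bound in Result 7
uses arbitrarily steep interneurons. How much gain survives when their slope
is bounded remains open.

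\end{document}
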